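\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}

\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\lmmt}{\overline{\lambda}\mu\tmu}
\newcommand{\R}{\mathcal{R}}
\newcommand{\lmmtR}{\lmmt_{\R}}
\newcommand{\tez}{\vdash}
\newcommand{\imply}{\Rightarrow}
\newcommand{\fail}{\mathfrak{f}}
\newcommand{\typed}{\rhd}
\newcommand{\cut}[2]{\langle #1 \,|\, #2\rangle}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\fox}{\mathsf{x}}
\newcommand{\foy}{\mathsf{y}}
\newcommand{\foz}{\mathsf{z}}
\newcommand{\fot}{\mathsf{t}}
\newcommand{\fou}{\mathsf{u}}
\newcommand{\foa}{\mathsf{a}}
\newcommand{\fob}{\mathsf{b}}
\newcommand{\foe}{\mathsf{e}}
\newcommand{\fof}{\mathsf{f}}
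\newcommand{\fos}{\mathsf{s}}

\title{Negative Cycles and Strong Normalisation\\ of Superdeduction in $\lmmt$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Superdeduction turns the proposition rewrite rules of a first-order theory
into sequent calculus inferences. Houtmann gave it a proofterm language based
on the $\lmmt$-calculus. He proved strong normalisation for weakly normalising
and confluent rules whose left-hand sides are predicates applied to distinct
variables. We prove it under a weaker assumption, which allows non-terminating,
overlapping and pattern-matching rules: the system is \emph{separated}, a
syntactic restriction on how quantified variables enter recursion through
negation, and no atom depends negatively on itself. For separated systems the
latter condition is also necessary, provided that quantifiers do not alternate,
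falsity only serves to express negation and inferences are interpreted
canonically. Under these assumptions, strong normalisation of finite systems
with left-hand sides as in Houtmann's theorem is PSPACE-complete. If separation
is dropped, the criterion fails and the same problem is undecidable.
\end{abstract}

\section{Introduction}

\paragraph{Superdeduction} \cite{BHK07} builds a first-order theory into the
classical sequent calculus LK. The theory is given as a set $\R$ of
\emph{proposition rewrite rules} $r:P\to\varphi$, where $P$ is an atom
containing the free variables of $\varphi$. A \emph{decomposition} applies
rules of LK other than cut and contraction to $\tez\varphi$ (resp.\
$\varphi\tez$), bottom-up, until all open leaves are atomic. These leaves
become the premisses of a new inference introducing $P$ on the right (resp.\ on
the left).

Houtmann \cite{Houtmann} extended the $\lmmt$-calculus \cite{CH00} to a
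proofterm language $\lmmtR$ for these inferences. His main theorem states that
$\lmmtR$ is strongly normalising when $\R$ is weakly normalising, confluent and
without function symbols in left-hand sides. The last condition has to be read
as saying that each left-hand side is a predicate applied to \emph{distinct}
variables, for we will see that the statement fails otherwise. We call such
systems \emph{definitional}. The hypothesis of that theorem excludes all
recursion through a connective, and our purpose is to determine which
recursions can be allowed.

Most of what is known comes from neighbouring formalisms. In deduction modulo,
Dowek and Werner \cite{DW03} proved normalisation for confluent terminating
systems that are quantifier-free or positive. Dowek's \emph{super-consistency}
\cite{Dowek07} is a more general, semantic, sufficient condition, which also
implies cut admissibility in classical logic \cite{BHH11,AH13}. Cousineau
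\cite{Cousineau12} gave a complete semantic criterion in minimal logic. These
semantic criteria do not provide a decision procedure. Logics of definitions
admit recursion through negation along a well-founded measure on atoms
\cite{BN12,GN25}. The closest exact syntactic result is Mendler's
\cite{Mendler91}: the $\lambda$-calculus with recursive equations between
propositional types is strongly normalising if and only if no type variable
occurs negatively in one of its own unfoldings. David and Nour \cite{DN07}
extended the sufficiency of this condition to the $\lambda\mu$-calculus.

We give a first-order counterpart of Mendler's theorem. It is stated with
signed dependency graphs, which we borrow from logic programming \cite{Sato90}.
As in \cite{Houtmann}, formul\ae{} are built with $\imply$, $\forall$ and
$\bot$, and $\neg A$ stands for $A\imply\bot$. An occurrence in a formula is
\emph{negative} if it lies to the left of an odd number of the implications
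above it, and \emph{positive} otherwise.

\begin{defi}[Calls and dependencies]
Let $P\to\varphi$ be a rule of $\R$. Each occurrence of an atom $B$ in
$\varphi$ is a \emph{call} from the predicate of $P$ to that of $B$, and has
the sign of this occurrence. For every substitution $\sigma$ of the variables
of $P$ and of the bound variables of $\varphi$, it yields a \emph{dependency}
of the same sign from the atom $P\sigma$ to its \emph{successor} $B\sigma$. The
sign of a walk is the product of the signs of its edges. A call is
\emph{critical} if it lies on a negative closed walk of calls. A
\emph{negative cycle} is a negative closed walk of dependencies.
\end{defi}

\begin{hypo}[Separation]\label{hypo:sep}
The argument positions of the predicates can be divided into \emph{rigid} and
\emph{generic} ones so that the following holds for each rule $P\to\varphi$
with a critical call.
\begin{enumerate}
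\item Each generic argument of $P$ is a variable occurring only once in $P$.
These variables and the bound variables of $\varphi$ are called \emph{generic}.
\item In each critical call of the rule, a rigid argument contains no generic
variable, and a generic argument contains at most one, possibly repeated.
\end{enumerate}
\end{hypo}

Systems without critical calls are separated. So are quantifier-free systems
with arbitrary left-hand sides (make all positions rigid), and definitional
systems whose function symbols have arity at most one (make all positions
generic). Our second hypothesis is not needed for proving normalisation.

\begin{hypo}[Regularity]\label{hypo:reg}
In the right-hand side of each rule with a critical call, the quantifiers above
any given atom have the same sign, and $\bot$ only occurs as the conclusion of
an implication.
\end{hypo}

The first half is the non-alternation condition which ensures completeness of
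superdeduction \cite{Houtmann}. The second half rules out calls that play no
part, as in $P\to(P\imply(\bot\imply\bot))$, whose right inference has no
premiss.

In Section~\ref{sec:main} we prove that $\lmmtR$ is strongly normalising
whenever $\R$ is separated and has no negative cycle (Theorem~\ref{theo:sn}).
This contains Houtmann's theorem, and applies to systems that are neither
super-consistent nor stratified by a well-founded measure. For separated
regular systems with the canonical interpretations defined below, the criterion
is exact (Theorem~\ref{theo:iff}), and it is PSPACE-complete if the systems are
also finite and definitional (Theorem~\ref{theo:pspace}). Without separation
the criterion fails and this problem is undecidable
(Theorems~\ref{theo:acyclic} and~\ref{theo:undec}). We first recall the
calculus.

\paragraph{The $\lmmtR$-calculus} extends the system of
Figure~\ref{fig:lmmt}.
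\begin{figure}
\begin{gather*}
c::=\cut{\pi}{e}\qquad
\pi::=x\mid\lambda x.\pi\mid\mu\alpha.c\mid\lambda\fox.\pi\qquad
e::=\alpha\mid\pi\cdot e\mid\tmu x.c\mid\fot\cdot e\mid\fail
\\[2mm]
\cut{\lambda x.\pi}{\pi'\cdot e}\to\cut{\pi[\pi'/x]}{e}\qquad
\cut{\mu\alpha.c}{e}\to c[e/\alpha]\qquad
\cut{\pi}{\tmu x.c}\to c[\pi/x]
\\
\cut{\lambda\fox.\pi}{\fot\cdot e}\to\cut{\pi[\fot/\fox]}{e}
\\[2mm]
\frac{}{\Gamma,x:A\tez x:A\mid\Delta}\qquad
\frac{}{\Gamma\mid\alpha:A\tez\alpha:A,\Delta}\qquad
\frac{}{\Gamma\mid\fail:\bot\tez\Delta}
\\[2mm]
\frac{\Gamma\tez\pi:A\mid\Delta\quad\Gamma\mid e:A\tez\Delta}
     {\cut{\pi}{e}\typed\Gamma\tez\Delta}\qquad
\frac{c\typed\Gamma\tez\alpha:A,\Delta}{\Gamma\tez\mu\alpha.c:A\mid\Delta}\qquad
\frac{c\typed\Gamma,x:A\tez\Delta}{\Gamma\mid\tmu x.c:A\tez\Delta}
\\[2mm]
\frac{\Gamma,x:A\tez\pi:B\mid\Delta}{\Gamma\tez\lambda x.\pi:A\imply B\mid\Delta}\qquad
\frac{\Gamma\tez\pi:A\mid\Delta\quad\Gamma\mid e:B\tez\Delta}
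     {\Gamma\mid\pi\cdot e:A\imply B\tez\Delta}
\\[2mm]
\frac{\Gamma\tez\pi:A\mid\Delta}{\Gamma\tez\lambda\fox.\pi:\forall\fox.A\mid\Delta}
\ \fox\notin\mathcal{FV}(\Gamma,\Delta)\qquad
\frac{\Gamma\mid e:A[\fot/\fox]\tez\Delta}{\Gamma\mid\fot\cdot e:\forall\fox.A\tez\Delta}
\end{gather*}
\caption{Commands, terms and environments of $\lmmt$; reduction; typing}
\label{fig:lmmt}
\end{figure}
For an instance $P\sigma\to\varphi\sigma$ of a rule $r$, a right or left
decomposition with leaves $(\Gamma_i\tez\Delta_i)_i$ gives the respective
typing rule
\[
\frac{(c_i\typed\Gamma,\bar x_i:\Gamma_i\tez\bar\alpha_i:\Delta_i,\Delta)_i}
{\Gamma\tez r(L,(\mu_i(\bar x_i,\bar\alpha_i).c_i)_i):P\sigma\mid\Delta}
\qquad\mbox{or}\qquad
\frac{(c_i\typed\Gamma,\bar x_i:\Gamma_i\tez\bar\alpha_i:\Delta_i,\Delta)_i}
{\Gamma\mid r(L,(\tmu_i(\bar x_i,\bar\alpha_i).c_i)_i):P\sigma\tez\Delta}~.
\]
The \emph{trace} $L$ lists the eigenvariables ($\fox?$) and the witnesses
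($\fot!$) of the decomposition. Its side conditions are inherited, so that
eigenvariables are not free in $\Gamma$, $\Delta$ or $P\sigma$. We call these
typing rules \emph{superinferences}.

Each superinference comes with an \emph{interpretation}, chosen uniformly in
the first-order terms. This is a cut-free $\lmmt$ term or environment of type
$\varphi\sigma$ and trace $L$, in which each leaf occurs as a command variable
$X_i\typed\bar x_i:\Gamma_i\tez\bar\alpha_i:\Delta_i$, up to weakening. The
\emph{canonical} interpretation is the direct transcription of the
decomposition. A \emph{supercut} opposes a right and a left construct for the
same rule $r$. If $\pi$ and $e$ are their interpretations, it reduces to any
normal form of $\cut{\pi}{e}$ in which the premisses have been plugged in for
the command variables. Substitutions that reach a command variable are delayed
until then. Such normal forms exist because $\lmmt$ normalises
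\cite{Polonovski04}.

Reduction preserves typing for every $\R$ \cite[Theorem~1]{Houtmann}. It is
stable under substitution, and first-order terms never enable or block a step.
We say that $\lmmtR$ is strongly normalising if all its well-typed commands,
terms and environments are, in any context.

\paragraph{Notations.} First-order syntax is written in sans-serif and
$\bar a$ denotes a sequence. Bound variables are kept distinct from each other
and from free ones. An \emph{expression} $K$ is a command, a term or an
environment. In a context containing $x_0:\bot$, the \emph{dummies}
$\mu\gamma.\cut{x_0}{\fail}$ and $\tmu z.\cut{x_0}{\fail}$ have every type. The
former is written $\Box$.

\section{Characterising strong normalisation}\label{sec:main}

A reducibility proof has to give each atom a candidate computed from the
candidates of its successors. In our setting there may be infinite chains of
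negative dependencies, so that neither induction nor a monotone fixed point
provides these candidates. We will obtain them by compactness, in an elementary
extension of the syntax. Compactness plays a similar part in the consistency of
descending hierarchies of truth predicates \cite{Visser89}. From model theory
we only use the compactness and elementary chain theorems \cite{CK90}.

Until Theorem~\ref{theo:sn} is proved, we fix a typing derivation $\mathcal D$
in $\lmmtR$. We discard the rules that it does not use, and the symbols
occurring neither in it nor in the remaining rules. Thus $\R$ and the signature
are finite. This preserves separation and the absence of negative cycles.

\paragraph{Erasure.} The \emph{erased calculus} is untyped. It has the
constructs of $\lmmt$, with $\Lambda\pi$ and $*\cdot e$ in place of
$\lambda\fox.\pi$ and $\fot\cdot e$, and for each rule $r$ a term $r(\pi)$ and
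an environment $r(e)$. It has the first three reduction rules of
Figure~\ref{fig:lmmt}, together with
\[
\cut{\Lambda\pi}{*\cdot e}\to\cut{\pi}{e}
\qquad\mbox{and}\qquad
\cut{r(\pi)}{r(e)}\to\cut{\pi}{e}~.
\]
The erasure $K^\circ$ forgets first-order terms, and replaces a construct for
$r$ with interpretation $K_0$ and premisses $\bar c$ by
$r(K_0^\circ[\bar c^\circ/\bar X])$. It commutes with substitution and turns
each reduction step into at least one step. In particular a supercut is
simulated by removing $r$ and replaying the reduction to the chosen normal
form. Hence it suffices to normalise the erased subject of $\mathcal D$.

The set $\SN$ of strongly normalising erased expressions has the following
properties.
\begin{itemize}
\item[(a)] An expression is in $\SN$ if one of its substitution instances is,
or if it is part of an element of $\SN$. A term or environment is in $\SN$ if
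its immediate subexpressions are.
\item[(b)] If $\pi$, $e$ and all the results of contracting $\cut{\pi}{e}$ at
the root are in $\SN$, then $\cut{\pi}{e}\in\SN$.
\end{itemize}
For (b), an infinite reduction must eventually contract the root. Inner steps
do not change the head constructors of $\pi$ and $e$, so the result of that
contraction is a reduct of the result of contracting the root at once.

\paragraph{Candidates.} Let $\mathfrak S$ be the many-sorted structure made of
the natural numbers, first-order terms, atoms and erased expressions, with a
symbol for every function and relation on them. An \emph{extension} is an
elementary extension, possibly with additional relation symbols. From now on a
\emph{structure} is an extension of $\mathfrak S$, and \emph{definable} means
first-order definable with parameters. Notions such as $\SN$, substitution and
dependency are read in the structure at hand, where first-order truths such as
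(a) and (b) persist. Formul\ae{}, judgements and derivations remain the usual
finite objects. Only the values of their variables range over the structure.

We use symmetric candidates in the manner of Barbanera and Berardi
\cite{BB96,Polonovski04}. In a given structure, consider all pairs $(T,E)$ of a
set of terms and a set of environments, definable or not. They form a complete
lattice, where $(T,E)\sqsubseteq(T',E')$ means $T\subseteq T'$ and
$E\supseteq E'$. Given a set $G$ of environments that are not
$\tmu$-abstractions, let $G^*$ consist of $G\cap\SN$ and all variables
$\alpha$. Define $F_G(T,E)=(T',E')$ by
\begin{align*}
T'&=\{\pi\mbox{ not a $\mu$-abstraction}:\forall e\in G^*,\ \cut{\pi}{e}\in\SN\}
\cup\{\mu\alpha.c:\forall e\in E,\ c[e/\alpha]\in\SN\},\\
E'&=G^*\cup\{\tmu x.c:\forall\pi\in T,\ c[\pi/x]\in\SN\}.
\end{align*}
This is monotone in $(T,E)$ and antitone in $G$.

\begin{lemm}\label{lemm:cand}
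If $(T,E)$ is a fixed point of $F_G$, then $T$ and $E$ contain the variables of
their sort and are included in $\SN$, and $\cut{\pi}{e}\in\SN$ for all
$\pi\in T$ and $e\in E$.
\end{lemm}

\begin{proof}
Variables belong to $E$ by definition and to $T$ by (b). Testing against a
variable and using (a) gives $T,E\subseteq\SN$. If $\pi$ is not a
$\mu$-abstraction and $e\in G^*$, the last claim holds by definition. Otherwise
only the $\mu$ and $\tmu$ rules can apply at the root. Their results are in
$\SN$ by definition, and (b) applies.
\end{proof}

An \emph{assignment} $I$ gives a pair $I_A$ to each atom $A$ of the structure.
We regard it as two binary relations. For a formula $A$ and a valuation $\rho$
of first-order variables in the structure, define $(|A|_\rho,\|A\|_\rho)$ by
induction on $A$. It is $I_{A\rho}$ if $A$ is an atom. For $\bot$, $B\imply C$
and $\forall\fox.B$, it is the least fixed point of $F_G$, where $G$ is
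respectively
\[
\{\fail\},\qquad
\{\pi\cdot e:\pi\in|B|_\rho,\ e\in\|C\|_\rho\},\qquad
\{*\cdot e:e\in\|B\|_{\rho[\fox:=d]}\mbox{ for some }d\}.
\]
By induction, the pair of $A[\fot/\fox]$ at $\rho$ is that of $A$ at
$\rho[\fox:=\fot\rho]$.

Consider a judgement with subject $K$ and contexts $\Gamma,\Delta$. We allow
$K$ to have undeclared free variables, to which a substitution $\theta$ gives
values. A substitution is \emph{adapted} to $\Gamma,\Delta$ at $\rho$ if it
maps each $x:B$ into $|B|_\rho$ and each $\alpha:B$ into $\|B\|_\rho$. The
judgement \emph{holds at} $(\rho,\theta)$ if, for every adapted $\theta'$, the
expression $K^\circ(\theta\cup\theta')$ lies in $\SN$, $|A|_\rho$ or
$\|A\|_\rho$, according to whether $K$ is a command, a term of type $A$ or an
environment of type $A$.

Now consider a superinference of $\mathcal D$ and an arbitrary substitution
$\theta$ for the variables of its contexts $\Gamma,\Delta$. We say that
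$(\rho,\theta)$ \emph{satisfies} it if each judgement
$c_i\typed\bar x_i:\Gamma_i\tez\bar\alpha_i:\Delta_i$ holds at
$(\rho',\theta)$, for every $\rho'$ that differs from $\rho$ only on the
eigenvariables. For an atom $A$ of the structure, let $G_I(A)$ be the set of
all $e^\circ\theta$ such that some left superinference of $\mathcal D$
concludes $e:B$ and is satisfied by some $(\rho,\theta)$ with $B\rho=A$. The
\emph{equation at $A$} is
\[
I_A=\Phi(I)_A,\qquad\mbox{where}\qquad\Phi(I)_A=F_{G_I(A)}(I_A).
\]
Since $\mathcal D$ is finite and $\Gamma_i,\Delta_i$ are atomic, $\Phi(I)$ is
first-order definable from $I$, by the same formul\ae{} in all structures. In a
left superinference, $\Gamma_i$ consists of positive successors of the
introduced atom and $\Delta_i$ of negative ones. This gives the following
monotonicity property.
\begin{itemize}
\item[(M)] If $I_A\sqsubseteq J_A$, if $I_B\sqsubseteq J_B$ for the positive
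successors $B$ of $A$, and if $J_B\sqsubseteq I_B$ for the negative ones, then
$G_I(A)\supseteq G_J(A)$ and therefore $\Phi(I)_A\sqsubseteq\Phi(J)_A$.
\end{itemize}
In particular the equation at $A$ only involves $A$ and its successors.

\begin{lemm}[Adequacy]\label{lemm:adeq}
If, in some structure, an assignment satisfies the equations at all atoms, then
the subject of $\mathcal D$ is strongly normalising.
\end{lemm}

\begin{proof}
Lemma~\ref{lemm:cand} applies to the pair of every formula. We first check that
each typing rule of Figure~\ref{fig:lmmt} preserves holding at $(\rho,\theta)$,
where the premiss for $\lambda\fox.\pi$ is assumed at every $\rho[\fox:=d]$.
For variables, $\mu$ and $\tmu$ this is the definition. For the cut it is
Lemma~\ref{lemm:cand}. Instances of $\fail$, $\pi\cdot e$ and $\fot\cdot e$ lie
in the relevant $G\cap\SN$ by (a). An instance of $\lambda x.\pi$ or
$\lambda\fox.\pi$ is in $\SN$ by (a). When it is cut against an element of
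$G^*$, either there is no root redex, or contracting the root gives a cut
between the two components of the pair of a subformula. By
Lemma~\ref{lemm:cand} and (b), it belongs to the required set.

Applying this along the typing derivation of an interpretation gives:
\begin{itemize}
\item[($\dagger$)] If $(\rho,\theta)$ satisfies a superinference concluding
$K:P\sigma$ by the rule $r:P\to\varphi$, then $K^\circ\theta=r(K')$ with
$K'\in|\varphi\sigma|_\rho$ on the right, and $K'\in\|\varphi\sigma\|_\rho$ on
the left.
\end{itemize}

We now show by induction that each judgement of $\mathcal D$ holds at
$(\rho,\emptyset)$ for all $\rho$. Only a superinference concluding
$K:P\sigma$ remains to be treated. Let $\theta$ be adapted and put
$A=P\sigma\rho$. Eigenvariables are not free in the contexts, so by induction
$(\rho,\theta)$ satisfies the inference. By ($\dagger$) and (a),
$K^\circ\theta=r(K')\in\SN$. On the left, this shows that
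$K^\circ\theta\in G_I(A)^*$, as required.

On the right, we must cut $r(K')$ against an arbitrary element of $G_I(A)^*$.
There is no root redex unless this element is $r(e')$, for the same $r$. In
that case ($\dagger$) gives $e'\in\|\varphi\sigma'\|_{\rho'}$ with
$P\sigma'\rho'=A$. Then $\sigma\rho$ and $\sigma'\rho'$ agree on the variables
of $P$, so $e'\in\|\varphi\sigma\|_\rho$ and $\cut{K'}{e'}\in\SN$. We conclude
by (b).

Finally the identity substitution is adapted. The erased subject of
$\mathcal D$ is therefore in $\SN$ in the structure, and by elementarity in
$\mathfrak S$.
\end{proof}

\paragraph{Solving the equations.} A definable set $S$ of atoms of a structure
$\M$ is \emph{solvable} if the following holds. For every extension $\M'$ of
$\M$ and every assignment $J$ definable in $\M'$, some extension of $\M'$ has a
definable assignment that agrees with $J$ outside $S$ and satisfies the
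equations on $S$. Here $S$ and $J$ are reinterpreted in each extension.

\begin{lemm}\label{lemm:solv}
A definable set $S$ of atoms is solvable in each of the following cases.
\begin{enumerate}
\item There is a definable $s:S\to\{+,-\}$ such that each dependency from
$A\in S$ to $B\in S$ has the sign $s(A)s(B)$.
\item $S$ is the disjoint union of solvable sets $S_1$ and $S_2$, and there is
no dependency from $S_1$ to $S_2$.
\item There are a definable map $h$ on $S$ and a standard integer $k$ such that
the successors in $S$ of each fibre of $h$ lie in at most $k$ fibres, and in
every extension each finite union of fibres is solvable.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\M'$ and $J$ be given.

1. Order the assignments that agree with $J$ outside $S$ pointwise, by
$\sqsubseteq$ where $s$ is $+$ and by $\sqsupseteq$ where it is $-$. By (M),
applying $\Phi$ on $S$ is monotone on this complete lattice. Take a fixed point
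and add symbols for it.

2. Solve the equations on $S_1$, then solve those on $S_2$ with the result in
place of $J$. The first equations persist by elementarity, and they involve no
atom of $S_2$.

3. We build a chain of extensions $\M'=\M_0,\M_1,\dots$ Let $H_n$ be the image
of $h$ in $\M_n$, let $H_{-1}=\emptyset$, and let $S_b$ be the fibre of $b$.
Say that $b$ \emph{needs} $b'$ if $b'=b$ or $S_{b'}$ contains a successor of an
atom of $S_b$. An element of $H_n$ needs at most $k+1$ elements. By
elementarity they lie in $H_n$ and are the same in all further extensions.

The structure $\M_{n+1}$ will have new symbols for an assignment $I^b$, for
each $b\in H_n\setminus H_{n-1}$, and will satisfy the following sentence
$\psi_b$: the equations hold on $S_b$ when one uses $I^{b'}$ on $S_{b'}$ for
each $b'$ needed by $b$, and $J$ elsewhere.

By compactness it suffices to satisfy the elementary diagram of $\M_n$ together
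with the $\psi_b$ for $b$ in a finite set $H\subseteq H_n\setminus H_{n-1}$.
Let $J'$ agree with $I^{b'}$ on $S_{b'}$, for the finitely many
$b'\in H_{n-1}$ needed by elements of $H$, and with $J$ elsewhere. It is
definable in $\M_n$. Solvability of $\bigcup_{b\in H}S_b$, applied to $J'$,
gives an extension of $\M_n$ and an assignment $I$. Interpreting every new
$I^b$ as $I$ makes the sentences $\psi_b$ with $b\in H$ true.

The union of the chain is an extension of each $\M_n$, and each value of $h$ in
it lies in some $H_n$. Take the assignment equal to $I^b$ on each $S_b$ and to
$J$ outside $S$, and add symbols for it. The sentences $\psi_b$ show that it
satisfies the equations on $S$.
\end{proof}

\begin{theo}[Strong Normalisation]\label{theo:sn}
If $\R$ satisfies Hypothesis~\ref{hypo:sep} and has no negative cycle, then
$\lmmtR$ is strongly normalising, for any choice of interpretations.
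\end{theo}

\begin{proof}
By Lemma~\ref{lemm:adeq} it suffices to show that the set of all atoms is
solvable.

A \emph{cell} of a structure is the set of atoms obtained from a predicate by
freezing some arguments to elements of the structure and letting the other,
\emph{free}, positions vary. We write $v(\bar d)$ for the atom of the cell $v$
with free arguments $\bar d$. A finite family of disjoint cells is
\emph{simple} if the dependencies between its atoms are exactly the instances
of finitely many signed \emph{arrows} $v(\bar\fox)\to w(\bar\fot)$ of the
following kind: the variables $\bar\fox$ are distinct, and each $\fot_j$ is a
finite term with parameters in the structure, containing at most one variable.
This variable may be some $\fox_i$ or an extra variable.

We claim that the union of a simple family, in any structure, is solvable. We
argue by induction on the largest number of free positions of a cell. By
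Lemma~\ref{lemm:solv}(2) we may assume that the graph of arrows is strongly
connected. If it has no negative closed walk, give each cell the common sign of
the walks reaching it from a fixed cell, and apply Lemma~\ref{lemm:solv}(1).
Suppose then that it has one.

Composing the arrows of a walk, with their extra variables renamed apart, gives
a tuple with at most one variable in each component. The walk \emph{retains}
the position $i$ of its first cell if $\fox_i$ occurs in this tuple. A free
position $j$ of a cell $w$ is \emph{permanent} if, for every walk ending in
$w$, the $j$-th component contains one of the variables $\fox_i$ of the first
cell.

Every walk retains some position. Otherwise we could prolong it into a negative
closed walk, from a cell $v$ to itself, that retains nothing. Instantiating its
extra variables would give a tuple $\bar d$ such that every atom of $v$ has a
negative walk to $v(\bar d)$. In particular $v(\bar d)$ would lie on a negative
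cycle. But the absence of negative cycles of a given length is a first-order
truth of $\mathfrak S$.

Let $u$ be a walk retaining the least possible number $m\geqslant1$ of
positions, and let $u'$ be any walk ending where $u$ starts. The positions
retained by $u'u$ are those whose variables occur in the $m$ corresponding
components of $u'$. There are at most $m$ of them, hence exactly $m$, so each
of these components contains some $\fox_i$. Thus the positions retained by $u$
are permanent. Since $u'u$ is again minimal and may start anywhere, every cell
has a permanent position.

Let $h$ map an atom to its cell and its permanent arguments. If
$v(\bar\fox)\to w(\bar\fot)$ is an arrow and $j$ is permanent in $w$, then the
variable of $\fot_j$ is some $\fox_i$, and $i$ is permanent in $v$. So each
arrow sends a fibre of $h$ into a single fibre. In any extension, finitely many
fibres form a simple family, whose arrows are obtained by substituting the
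frozen values in the original ones and keeping those that stay in the family.
These cells have fewer free positions. The induction hypothesis and
Lemma~\ref{lemm:solv}(3) prove the claim.

We return to the set of all atoms. By Lemma~\ref{lemm:solv}(2), it suffices to
treat the atoms whose predicates lie in one strongly connected component of the
graph of calls. If this component has no negative closed walk,
Lemma~\ref{lemm:solv}(1) applies as above. Otherwise all its calls are
critical. Let $h$ map an atom to its predicate and its rigid arguments. By
separation, these data determine whether a rule with a critical call applies to
the atom, and they determine the values of its non-generic variables. Hence
each critical call sends a fibre into a single fibre, and acts on the generic
positions as an arrow. Finitely many fibres therefore form a simple family in
any extension, and we conclude by the claim and Lemma~\ref{lemm:solv}(3).
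\end{proof}

Let us check that Houtmann's theorem is a special case. If $\R$ is
definitional, weakly normalising and confluent, the number of implications in
the normal form of an atom depends only on its predicate. This number cannot
increase along a call, and it decreases along a negative call. So there is no
critical call, and both assumptions of Theorem~\ref{theo:sn} hold trivially.
The same goes for systems in which all calls are positive. Terminating
quantifier-free systems are covered too, since they have no cycle of
dependencies.

The theorem also applies to each of the rules
\[
P(\fox)\to\big(P(\fos\fox)\imply P(\fos\fox)\big)
\qquad\mbox{and}\qquad
Q(\fox,\foz)\to\big((\forall\foy.Q(\foy,\fos\foz))\imply\neg Q(\fos\fox,\foz)\big),
\]
which have infinite chains of negative dependencies. The first one is not
super-consistent. Indeed super-consistency requires a model in every full,
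ordered and complete truth values algebra. Any complete lattice is such an
algebra if all its elements are declared positive, $\imply$ is antitone on the
left and monotone on the right, and the other operations are constant
\cite[Example~2, Definitions~7 and~8]{Dowek07}. Take the flat lattice on
$\mathbb N$. Let $a\imply b$ be the top if $a$ is strictly below $b$, and the
bottom if $a$ is not below $b$. Let $a\imply a$ be $a+1$ for $a\in\mathbb N$,
and $0$ for the top and the bottom. In a model, the values of the atoms
$P(\fos^n\fox)$ would be a strictly decreasing sequence of natural numbers.

\paragraph{The converse.} In the propositional case a negative cycle directly
gives a self-application \cite{Mendler91}. Here a derivation cannot in general
follow the cycle back to its starting atom, because eigenvariables replace some
of the required terms. Separation allows us to convert between the atoms that
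it does reach.

\begin{theo}[Characterisation]\label{theo:iff}
Let $\R$ satisfy Hypotheses~\ref{hypo:sep} and~\ref{hypo:reg}, and let
interpretations be canonical. Then $\lmmtR$ is strongly normalising if and only
if $\R$ has no negative cycle.
\end{theo}

\begin{proof}
One direction is Theorem~\ref{theo:sn}. For the other, let
$A_0,\dots,A_m=A_0$ be a negative cycle, whose step from $A_k$ to $A_{k+1}$
uses an occurrence $o_k$ in a rule $r_k:P_k\to\varphi_k$. All these calls are
critical. We will build a looping command for an auxiliary system $\R'$ and
then transport it to $\R$.

Ignore quantifiers, and give independent truth values to the atom occurrences
of $\varphi_k$. By regularity and induction, each subformula other than $\bot$
can be made true and can be made false. At each implication above $o_k$, make
the conclusion false if $o_k$ is in the premiss, and the premiss true
otherwise. The value of $\varphi_k$ then depends on that of $o_k$. Take fresh
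propositional atoms $\mathbf T,\mathbf F$ and fresh predicates $p_k$, with
indices modulo $m$. Obtain $r'_k$ from $r_k$ by renaming the predicate of $P_k$
to $p_k$, renaming that of $o_k$ to $p_{k+1}$, and replacing each other atom
occurrence by $\mathbf T$ or $\mathbf F$ according to its value. Let
$\R'=\{r'_0,\dots,r'_{m-1}\}$, and rename the predicate of $A_0$ to $p_0$. We
only use decompositions without axioms. They are the same for $r_k$ and $r'_k$,
and so are their canonical interpretations.

Call a sequent \emph{derivable} if it types a command of $\lmmt_{\R'}$ once
$x:\mathbf T$ and $\alpha:\mathbf F$ are added to it. Each premiss of a
decomposition for $r'_k$ contains an instance of $o_k$, or $\mathbf F$ on the
left, or $\mathbf T$ on the right. Otherwise it would be false for both values
of $o_k$, and by invertibility of the propositional rules so would be the
decomposed sequent. We close premisses of the last two kinds by
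$\cut{y}{\alpha}$ and $\cut{x}{\beta}$, and make no other use of $x$ and
$\alpha$. For an atom $A$ matching $r'_k$, write $A\cdot\bar\fot$ for its
successor through $o_k$ when the variables bound above $o_k$ take the values
$\bar\fot$. Choosing all eigenvariables fresh, we obtain the following rule.
\begin{itemize}
\item[($*$)] A sequent containing $A$ is derivable if, for all $\bar\fot$, it
becomes derivable when $A\cdot\bar\fot$ is added, on the side of $A$ if $o_k$
is positive and on the other side otherwise. For $A$ on at least one of the two
sides, a single $\bar\fot$ of our choice suffices.
\end{itemize}
The last assertion holds because the quantifiers above $o_k$ have the same
sign, so that on one side they all receive witnesses.

A \emph{round} takes successors through $o_0,\dots,o_{m-1}$, with arbitrary
choices of tuples. By separation, a round can start from any $p_0$-atom with
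the rigid arguments of $A_0$, and it ends in such an atom. Moreover each
generic argument of the result depends on at most one of the initial generic
arguments and chosen terms. Write $s(j)=i$ if the $j$-th one depends on the
initial argument at position $i$. Call $j$ \emph{stable} if all iterates
$s^n(j)$ are defined, and let $C$ be the set of $p_0$-atoms that agree with
$A_0$ at rigid and stable positions.

The rigid and stable arguments after a round depend only on those before it,
and some round leads from $A_0$ to itself. So every round maps $C$ into $C$.
For $n$ large enough, $s^n$ is undefined at all unstable positions. Hence $n$
rounds with the same choices lead from any two atoms of $C$ to the same atom.

It follows that $A\tez A'$ is derivable for all $A,A'\in C$. Apply ($*$) on one
side for all $\bar\fot$, and then on the side where we may choose, with the
same $\bar\fot$. The atoms $A\cdot\bar\fot$ and $A'\cdot\bar\fot$ stand on
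opposite sides, and after $mn$ such steps we reach an axiom.

Now apply ($*$) $m$ times to $\tez A_0$. Since the cycle is negative, each
resulting sequent has an atom of $C$ on the left and $A_0$ on the right, so it
is derivable. Symmetrically $A_0\tez$ is derivable. A cut gives a command
\[
c\typed x:\mathbf T\tez\alpha:\mathbf F.
\]

Every command $\cut{\pi}{e}$ of this type is a redex. This is clear if $\pi$ is
a $\mu$-abstraction or $e$ is a $\tmu$-abstraction. Otherwise neither is a
variable, since $\mathbf T\neq\mathbf F$ and these atoms have no inferences. So
both introduce the cut formula, and they form a redex because each predicate of
$\R'$ has at most one rule. By subject reduction, $c$ has an infinite
reduction.

Finally rename each $r'_k$ back to $r_k$ and substitute dummies for $x$ and
$\alpha$. The infinite reduction is preserved. Restoring the original atoms in
the derivation of $c$ shows that the resulting command is well-typed in
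$\lmmtR$.
\end{proof}

\begin{theo}[Complexity]\label{theo:pspace}
For finite definitional systems satisfying Hypotheses~\ref{hypo:sep}
and~\ref{hypo:reg}, with canonical interpretations, strong normalisation of
$\lmmtR$ is PSPACE-complete.
\end{theo}

\begin{proof}
By Theorem~\ref{theo:iff} we have to detect negative cycles. A closed walk of
calls leads from $p(\bar\fox)$ to some $p(\bar\fot)$, where $\bar\fot$ may
contain extra variables. It yields a cycle exactly when the equations
$\fox_j=\fot_j$ have a solution. Draw an edge from $i$ to $j$ if $\fox_i$
occurs in $\fot_j$, and call it \emph{strict} if $\fot_j\neq\fox_i$. These are
the graphs of size-change analysis \cite{LJB01}, recording growth instead of
descent.

If a strict edge lies on a circuit, there is no solution, by comparing sizes.
Otherwise, for each $j$ on a circuit, $\fot_j$ is the variable preceding
$\fox_j$ on that circuit. Give one common value to all these variables and to
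the extra ones, and solve the remaining equations in topological order. The
graph and the sign of a walk can be updated call by call in polynomial space.
So guessing the walk finds negative cycles in nondeterministic polynomial
space, which equals PSPACE and is closed under complement.

For hardness we reduce universality of nondeterministic finite automata, which
is PSPACE-complete \cite{MS72}. Let $P$ have a position for each state $q$, and
take the rules
\[
S(\foy)\to\neg P(\bar\fot),\qquad
P(\bar\fox)\to P(\bar\fot^a)\quad\mbox{for each letter $a$},\qquad
P(\bar\fox)\to S(\fou).
\]
Here $\fot_q$ is $\fos\foy$ if $q$ is initial and a constant otherwise. The
variables of $\fot^a_q$ are the $\fox_{q'}$ such that $a$ leads from $q'$ to
$q$, and those of $\fou$ are the $\fox_q$ with $q$ final. This system is
quantifier-free, separated and regular. The walk reading a word $w$ is negative
and leads from $S(\foy)$ to some $S(\fou_w)$. If $w$ is rejected, $\fou_w$ is
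closed and $S(\fou_w)$ lies on a negative cycle. If $w$ is accepted, $\foy$ is
a proper subterm of $\fou_w$. Since a negative cycle must visit $S$, there is
none exactly when all words are accepted.
\end{proof}

\paragraph{Pathological examples.} We finish with systems that are not
separated. Interpretations are canonical, and all rules have the form
$r:P\to\forall\bar\foy.(B_1\imply\dots\imply B_n\imply C)$, where
$n\geqslant0$, the $B_i$ are atoms and $C$ is an atom or $\bot$. Such a rule
provides an abstraction and an application:
\begin{align*}
\lambda[\bar\foy]\,\bar x.M&=r\big(\bar\foy?,\ \mu(\bar x,\alpha).\cut{M}{\alpha}\big),\\
M[\bar\fot](M_1,\dots,M_n)&=\mu\gamma.\big\langle M\,\big|\,
r\big(\bar\fot!,\ (\tmu_i(\beta_i).\cut{M_i}{\beta_i})_i,\
\tmu(z).\cut{z}{\gamma}\big)\big\rangle.
\end{align*}
When $C=\bot$, the abstraction uses $\fail$ in place of $\alpha$ and the
application loses its last premiss. Empty brackets are omitted. The abstraction
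has type $P$ if $M:C$ under $\bar x:\bar B$. The application has type
$C[\bar\fot/\bar\foy]$ if $M:P$ and $M_i:B_i[\bar\fot/\bar\foy]$.

The two interpretations are $\lambda\bar\foy.\lambda\bar x.\mu\alpha.X$ and
$\bar\fot\cdot(\mu\beta_1.Y_1)\cdots(\mu\beta_n.Y_n)\cdot\tmu z.Z$, with
$\fail$ in place of $\tmu z.Z$ when $C=\bot$. Reducing their cut in favour of
$\mu\alpha$ shows that
\[
(\lambda[\bar\foy]\,\bar x.M)[\bar\fot](M_1,\dots,M_n)
\ \to^+\ M[\bar\fot/\bar\foy][M_1/x_1,\dots,M_n/x_n],
\]
except that some subterms $M'$ appear padded as $\mu\beta.\cut{M'}{\beta}$, or
at type $\bot$ as $\mu\beta.\cut{M'}{\fail}$. A padding in function position is
of the first kind and disappears by a $\mu$-step. We may therefore compute with
this $\beta$-rule and ignore paddings.

The first example shows that left-hand sides must have distinct variables in
\cite[Theorem~2]{Houtmann}. It is a counterexample of Dowek and Werner
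\cite{DW03}, with a repeated variable in place of a constant:
\[
E(\fox,\fox)\to\forall\foy.(L(\foy,\fox)\imply\neg E(\foy,\fox)),\qquad
L(\foy,\fox)\to\forall\foz.(E(\foy,\foz)\imply E(\fox,\foz)).
\]
There is no function symbol. Each atom has at most one immediate reduct and
normalises in at most two steps, so rewriting is terminating and confluent. Let
$\mathit{id}=\lambda[\foz]\,w.w$, of type $L(\fox,\fox)$, and
$\omega=\lambda[\foy]\,l\,w.\,M[\fox](\mathit{id},M)$ with $M=l[\fox](w)$, of
type $E(\fox,\fox)$. Then $\omega[\fox](\mathit{id},\omega)$ reduces to itself.

That system has a negative cycle. The next one is definitional and has no cycle
at all, in the spirit of Yablo's paradox \cite{Yablo93}. Let $\R_0$ consist of
\[
\begin{array}{r@{\ \to\ }l@{\qquad}r@{\ \to\ }l}
U(\foa)&\forall\foy\foz.\,W(\fof(\foa,\foy,\foz))&
W(\foa)&\forall\foz.(K(\foa,\foz)\imply N(\foa)\imply\neg U(\foa))\\
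K(\foa,\foz)&\forall\fox.\,\neg W(\fof(\fox,\foa,\foz))&
N(\foa)&S(\foa)\imply D(\foa)\imply D(\foa)\\
D(\foa)&\forall\fox\foy.(V(\foa)\imply\neg W(\fof(\fox,\foy,\foa)))&
S(\foa)&D(\foa)\imply D(\foa)\\
V(\foa)&\forall\fox\foy.\,N(\fof(\fox,\foy,\foa)).
\end{array}
\]

\begin{theo}[An Acyclic Counterexample]\label{theo:acyclic}
The system $\R_0$ is definitional and regular, has one rule per predicate, and
has no cycle of dependencies. With canonical interpretations, $\lmmt_{\R_0}$ is
not strongly normalising.
\end{theo}

\begin{proof}
Along a dependency, the first argument grows if the call contains $\fof$ and is
unchanged otherwise. The calls without $\fof$ move strictly to the right in the
list $W,K,U,N,S,D,V$. So there is no cycle.

The idea of the loop is that a term of type $U(\foa)$ can be moved to any type
$U(\fob)$ at the cost of one wrapper. The type $N(\foa)$ contains Church
numerals, which count the wrappers and serve to remove them. Define
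\begin{align*}
\underline 0&=\lambda s\,d.\,d,\qquad
m^+=\lambda s\,d.\,s(m(s,d)),\qquad
v^\oplus=\lambda[\fox,\foy].\,(v[\fox,\foy])^+,\\
\mathit{wrap}_{\foa,\fob}(u)&=\lambda[\foy,\foz].\,\lambda[\foz']\,k\,m\,u'.\
k[\foa]\big(u[\fof(\fob,\foy,\foz),\foz']\big),\\
\mathit{step}_\foa&=\lambda d.\,\lambda[\fox,\foy]\,v\,w.\
w[\foa]\big(\lambda[\fox']\,w'.\,d[\fox',\fof(\fox,\foy,\foa)](v^\oplus,w'),\ \Box,\ \Box\big),\\
\mathit{base}_\foa(u)&=\lambda[\fox,\foy]\,v\,w.\
w[\foa]\big(\Box,\ v[\fox,\foy],\ \mathit{wrap}_{\foa,\fof(\fox,\foy,\foa)}(u)\big),\\
\delta_\foa&=\lambda[\foz]\,k\,m\,u.\
m(\mathit{step}_\foa,\mathit{base}_\foa(u))[\foa,\foa]
\big(\lambda[\fox,\foy].\underline 0^+,\ u[\foa,\foa]\big).
\end{align*}
For all $\foa$ we have $\underline 0:N(\foa)$, and the operations $m^+$ and
$v^\oplus$ preserve the types $N(\foa)$ and $V(\foa)$. Let $u:U(\foa)$. In
$\mathit{wrap}$, putting $\fot=\fof(\fob,\foy,\foz)$, we have
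$k:K(\fot,\foz')$ and $u[\fot,\foz']:W(\fof(\foa,\fot,\foz'))$, which is the
type that $k[\foa]$ expects. Hence $\mathit{wrap}_{\foa,\fob}(u):U(\fob)$. In
$\mathit{step}$ and $\mathit{base}$, putting $\fot=\fof(\fox,\foy,\foa)$, we
have $w:W(\fot)$, $w':W(\fof(\fox',\fot,\foa))$ and $v[\fox,\foy]:N(\fot)$.
Hence $\mathit{step}_\foa:S(\foa)$, $\mathit{base}_\foa(u):D(\foa)$ and
$\delta_\foa:W(\foa)$. Therefore
\[
\Omega=\delta_\foa[\foa]\big(\Box,\ \underline 0,\
\lambda[\foy,\foz].\delta_{\fof(\foa,\foy,\foz)}\big)
\]
is well-typed.

To compute, we drop first-order terms and keep empty brackets only for $U$ and
$V$. Put $\underline{n+1}=\underline n^+$ and $v_j=\lambda[\,].\underline j$,
and define
\[
w_0=\delta,\qquad u_n=\lambda[\,].w_n,\qquad
w_{n+1}=\lambda k\,m\,u'.\,k(u_n[\,]).
\]
Then $u_{n+1}=\mathit{wrap}(u_n)$ and $\Omega=\delta(\Box,\underline 0,u_0)$.
For every $d$,
\[
\mathit{step}(d)(v_j,w_{i+1})\ \to^+\ d(v_j^\oplus,u_i[\,])\ \to^+\ d(v_{j+1},w_i).
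\]
Consequently, for every $n$,
\begin{align*}
\delta(\Box,\underline n,u_n)
&\ \to^+\ \mathit{step}^n(\mathit{base}(u_n))(v_1,w_n)\\
&\ \to^*\ \mathit{base}(u_n)(v_{n+1},\delta)
\ \to^+\ \delta(\Box,\underline{n+1},u_{n+1}).
\end{align*}
So $\Omega$ has an infinite reduction.
\end{proof}

This loop relies on the same term $\fof(\fot_1,\fot_2,\fot_3)$ being reachable
from each of its three arguments. We can make this coincidence depend on an
undecidable problem.

\begin{theo}[Undecidability]\label{theo:undec}
For finite definitional systems satisfying Hypothesis~\ref{hypo:reg}, with
canonical interpretations, strong normalisation of $\lmmtR$ is undecidable.
\end{theo}

\begin{proof}
Let $(g_i,g'_i)_i$ be an instance of Post's correspondence problem
\cite{Post46}, with letters regarded as unary function symbols. The triples of
words
\[
\tau^1_i=(g_i,g_i,g_i),\qquad\tau^2_i=(g_i,g_i,g'_i),\qquad\tau^3_i=(g_i,g'_i,g'_i)
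\]
act componentwise on triples of terms. Let $\bar\foe=(\foe,\foe,\foe)$ for a
constant $\foe$, and let $L_k$ be the set of all
$\tau^k_{i_1}\cdots\tau^k_{i_l}\bar\foe$ with $l\geqslant1$. A solution of the
instance gives a common element of $L_1$, $L_2$ and $L_3$. Conversely,
comparing components shows that an element common to any two of them gives a
solution.

Four atoms in the right-hand sides of $\R_0$ have the form
$p(\fof(\fot_1,\fot_2,\fot_3))$, each with $\fot_k=\foa$ for one $k$. Replace
each of them by $p_k(\fot_1,\fot_2,\fot_3,\bar\foe)$, where $p_k$ is a new
predicate. Give $\fof$ arity six, and add for each $i$ the rules
\[
p_k(\bar\fox,\bar\foz)\to p_k(\bar\fox,\tau^k_i\bar\foz)
\qquad\mbox{and}\qquad
p_k(\bar\fox,\bar\foz)\to p(\fof(\bar\fox,\tau^k_i\bar\foz)).
\]
The resulting system $\R$ is finite, definitional and regular.

Suppose that the instance has a solution, and fix
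$\bar\fou\in L_1\cap L_2\cap L_3$. A fixed sequence of new rules rewrites
$p_k(\bar\fot,\bar\foe)$ to $p(\fof(\bar\fot,\bar\fou))$. Their abstractions
compose into a map $\mathit{in}$ from the latter type to the former. Their
applications compose into a map $\mathit{out}$ in the other direction, with
$\mathit{out}(\mathit{in}(M))\to^+M$. In $\Omega$, read $\fof(\bar\fot)$ as
$\fof(\bar\fot,\bar\fou)$. For $U$ and $V$, apply $\mathit{in}$ to the bodies
of abstractions and $\mathit{out}$ to the results of applications. For $K$ and
$D$, apply $\mathit{in}$ to the last argument of applications and
$\mathit{out}$ to the corresponding bound variable of abstractions. The term
obtained is well-typed in $\lmmtR$ and simulates every $\beta$-step of
$\Omega$. So it has an infinite reduction.

Suppose that there is no solution, so that the $L_k$ are pairwise disjoint. Fix
a derivation. We show that the set of all atoms is solvable, and then
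Lemma~\ref{lemm:adeq} applies. Let $S_1$ consist of the atoms of the seven
predicates of $\R_0$ and the atoms $p_k(\bar\fot,\bar\fou)$ with
$\bar\fou\in L_k\cup\{\bar\foe\}$. This set is closed under successors. All
dependencies within its complement are positive, so by
Lemma~\ref{lemm:solv}(1) and~(2) it suffices to treat $S_1$.

Let the \emph{height} of $\fof(\fot_1,\fot_2,\fot_3,\bar\fou)$ be that of
$\fot_k$ plus one when $\bar\fou\in L_k$, and let all other terms have height
zero. For $A\in S_1$, let $h(A)$ be the height of its $k$-th argument if its
predicate is some $p_k$, and of its first argument otherwise. A dependency from
$p_k$ to $p$ increases $h$ by one, and all others preserve it. So the
successors of a fibre lie in two fibres. Within a fibre, a dependency either
moves strictly to the right in the list $W,K,U,N,S,D,V$ followed by the new
predicates, or is a positive dependency from some $p_k$ to itself. These facts
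are first-order and hold in every extension. Splitting a finite union of fibres
by height and predicate therefore shows that it is solvable, by
Lemma~\ref{lemm:solv}(1) and~(2). By Lemma~\ref{lemm:solv}(3), $S_1$ is
solvable.
\end{proof}

\section{Conclusion}

Neither normalisation nor confluence of the rewrite system is needed for the
strong normalisation of superdeduction. For separated systems it is enough that
no atom depends negatively on itself, even when there are infinite chains of
negative dependencies. For those that are also regular and canonically
interpreted, this condition is exact. Mendler's theorem \cite{Mendler91} thus
extends to a class of first-order theories, and to the non-deterministic
cut-elimination of classical sequent calculus. Theorem~\ref{theo:undec} shows
that no decidable condition can be exact for all finite definitional systems.

Our criterion does not subsume super-consistency \cite{Dowek07}, which also
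handles impredicative theories such as simple type theory. We also leave open
the exact condition for separated systems with alternating quantifiers. A
superinference then has to give some of its witnesses before the opposite
inference has created its eigenvariables, so the conversions used in
Theorem~\ref{theo:iff} are no longer available. Finally, our proof by
compactness gives no bound on the length of reductions. An arithmetical proof
in the style of \cite{DN07} might provide one.

\end{document}
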